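\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\di}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\sign}{\mathop{\mathrm{sign}}}
\newcommand{\lamin}{\lambda_{\mathrm{min}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The lower tail of sample covariance matrices, by counting vertices}
\author{Claude}
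\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We revisit the probability that a sample covariance matrix has a very small eigenvalue.
  Mourtada showed that, for $n$ samples from an isotropic distribution on $\R^d$ satisfying a small-ball condition with exponent $\alpha$, the smallest eigenvalue falls below $t$ with probability at most $(C't)^{\alpha n/6}$, provided that $n \geq 6d/\alpha$.
  His proof combines truncation with PAC-Bayesian smoothing on the sphere.

  We prove this theorem in half a page, by a union bound over the possible vertices of a random polytope.
  The argument gives a smaller constant, needs only $n \geq 6d$, and uses no moment assumption.
  A variant applies to every $n > d$, and thus to the nearly square matrices left open in Mourtada's paper.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The accuracy of least squares with a random design depends on how far the sample covariance matrix is from being singular.
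Let $X_1, \dots, X_n$ be independent copies of a random vector $X$ in $\R^d$, and let
\begin{equation*}
  \wh \Sigma_n := \frac{1}{n} \sum_{i=1}^n X_i X_i^\top \, .
\end{equation*}
When $\E [X X^\top] = I_d$, the minimax excess risk of well-specified linear regression with noise level $\sigma^2$ is $(\sigma^2/n) \, \E [ \tr (\wh \Sigma_n^{-1}) ]$ \cite[Theorem~1]{mourtada}.
To bound this expectation, it is not enough to know that the smallest eigenvalue $\lamin (\wh \Sigma_n)$ is of constant order with high probability.
One needs an estimate of $\P (\lamin (\wh \Sigma_n) \leq t)$ that tends to zero with $t$.

Such an estimate is the main technical result of Mourtada \cite[Theorem~4]{mourtada}, and it underlies the upper bounds of order $d/n$ on the risk in that paper.
Suppose that $\E [X X^\top] = I_d$ and that, for some $C \geq 1$ and $\alpha \in (0,1]$, one has $\P (|\langle \theta, X \rangle| \leq t) \leq (Ct)^\alpha$ for all unit vectors $\theta$ and all $t > 0$.
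The theorem states that, for $n \geq 6d/\alpha$ and $t \in (0,1)$,
\begin{equation}
  \label{eq:original}
  \P \big( \lamin (\wh \Sigma_n) \leq t \big) \leq (C' t)^{\alpha n / 6} \, ,
  \qquad C' = 3 C^4 e^{1 + 9/\alpha} \, .
\end{equation}

The difficulty is to pass from one direction $\theta$ to all directions.
The usual net argument has an error term involving the largest eigenvalue of $\wh \Sigma_n$, which may be heavy-tailed.
In this note we avoid approximation altogether, by testing a finite family of directions computed from the sample.
Each of them depends on only $d$ observations, and is therefore a fixed direction as far as the other observations are concerned.

\subsection{Summary of contributions}

Our results are stated in Section~\ref{sec:results}.
\begin{enumerate}
\item We give an elementary proof of~\eqref{eq:original}, in a slightly stronger form (Theorem~\ref{thm:main}).
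  The whole proof is Section~\ref{sec:proof-main}, which relies on no other section and on no cited result.
  The consequences drawn in \cite{mourtada} for negative moments and for the order of the minimax risk carry over (Corollaries~\ref{cor:moments} and~\ref{cor:risk}).
\item As a by-product, we obtain a bound of the same type for all $n > d$, with an exponent proportional to $n - d$ and a constant polynomial in $n/(n-d)$ (Proposition~\ref{prop:square}).
  The possibility of such an extension is raised in the conclusion of \cite{mourtada}.
\end{enumerate}

\subsection{Related work}

The only earlier proof of~\eqref{eq:original} that we know of is the original one \cite[Section~4]{mourtada}, which refines the PAC-Bayesian analysis of Oliveira \cite{oliveira}.
We compare it with ours in Remark~\ref{rem:comparison}.
Other lower bounds on $\lamin (\wh \Sigma_n)$ under weak assumptions appear in \cite{srivastava,yaskov14,koltchinskii}; they do not give a probability that vanishes as $t \to 0$.

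Our first step, which is to count the indices $i$ for which $|\langle \theta, X_i \rangle|$ exceeds a threshold, comes from the small-ball method of Koltchinskii and Mendelson \cite{koltchinskii}.
The closest result in this line is due to Lecu\'e and Mendelson \cite[Corollary~2.5]{lecue}.
They control this count uniformly in $\theta$ through the VC dimension of slabs, and point out that no covariance matrix needs to exist.
Their bound on the failure probability is at best $e^{-cn}$, however small the threshold.

Our second step is a union bound over objects determined by a few observations, tested on the remaining ones.
This is the sample compression argument of Littlestone and Warmuth \cite{littlestone,floyd}.
The same principle is used in computational geometry by Clarkson and Shor \cite{clarkson}, and for convex programs with random constraints by Calafiore and Campi \cite{campi}; see \cite{calafiore} for the case where some constraints are discarded.
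We claim neither of these two ideas.
What we add is the observation that a small eigenvalue is witnessed by a far-away vertex of an intersection of slabs, to which the compression argument applies.

For nearly square matrices, Rudelson and Vershynin \cite{rudelson} found the correct scale of the smallest singular value when the entries are i.i.d.\ and sub-Gaussian.
Extensions to other ensembles include \cite{dabagia,fernandez}.
These tail bounds contain an additive term $e^{-cn}$.
For general i.i.d.\ observations, Yaskov \cite{yaskov16} gives conditions under which $\lamin (\wh \Sigma_n)$ is bounded away from zero with high probability, for any fixed ratio $d/n < 1$.

\paragraph{Notation.}
We write $\langle \cdot, \cdot \rangle$ and $\| \cdot \|$ for the Euclidean scalar product and norm, $S^{d-1}$ for the unit sphere of $\R^d$, and $|I|$ for the cardinality of a set $I$.

\section{Bounding the lower tail under a small-ball condition}
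\label{sec:results}

\subsection{Control of the lower tail}

We use a single hypothesis.
When $\E [X X^\top] = I_d$, it is Assumption~1 of \cite{mourtada}.

\begin{assumption}[Small-ball condition]
  \label{ass:small-ball}
  For some $C \geq 1$ and $\alpha \in (0,1]$,
  \begin{equation*}
    \P \big( |\langle \theta, X \rangle| \leq t \big) \leq (C t)^\alpha
    \qquad \text{for all } \theta \in S^{d-1} \text{ and } t > 0 \, .
  \end{equation*}
\end{assumption}

\begin{theorem}
  \label{thm:main}
  Under Assumption~\ref{ass:small-ball}, if $n \geq 6d$, then for all $t > 0$,
  \begin{equation}
    \label{eq:main}
    \P \big( \lamin (\wh \Sigma_n) \leq t \big) \leq (C_1 t)^{\alpha n / 6} \, ,
    \qquad C_1 = 2 C^2 \cdot 4^{6/\alpha} \, .
  \end{equation}
\end{theorem}

Since $C \geq 1$ and $4^6 = 4096 < e^9$, we have $C_1 < C'$.
Since $\alpha \leq 1$, the condition $n \geq 6d/\alpha$ implies $n \geq 6d$.
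Theorem~\ref{thm:main} therefore contains~\eqref{eq:original}, constants included.

\paragraph{Idea of the proof.}
If $\lamin (\wh \Sigma_n) \leq t$, then some unit vector lies in at least half of the slabs $\{ v : |\langle v, X_i \rangle| \leq \sqrt{2t} \}$.
The intersection of these slabs is a polytope, which must have a vertex of norm at least $1$.
This vertex is determined by $d$ observations and $d$ signs, yet it lies in at least $n/3$ further slabs.
For a prescribed choice of indices and signs, independence makes this very unlikely, and there are at most $4^n$ choices.

\begin{remark}[Comparison with the PAC-Bayesian proof]
  \label{rem:comparison}
  The proof in \cite{mourtada} truncates $X$, transfers the small-ball condition to the truncated vector, and converts it into a bound on a Laplace transform.
  It then applies the PAC-Bayesian inequality to uniform measures on spherical caps, computes their second moments, bounds their relative entropy by covering numbers, and optimizes over two parameters.
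  None of these steps is needed here.
  The reason is that the vertex satisfies the same inequalities as the unit vector it replaces, so that there is no error term to estimate.
  On the other hand, our argument as written uses that the summands $X_i X_i^\top$ have rank one, whereas the PAC-Bayesian one also applies to summands of higher rank, as remarked in \cite{mourtada}.
\end{remark}

\subsection{Negative moments and least squares}

The next two statements illustrate the use of Theorem~\ref{thm:main}.
Apart from the constant and the range of $n$, they are taken from \cite[Corollary~4, Theorem~1 and Proposition~2]{mourtada}.
Their short proofs, which follow that paper, are recalled in Section~\ref{sec:proof-corollaries}.

\begin{corollary}
  \label{cor:moments}
  In the setting of Theorem~\ref{thm:main}, if $1 \leq q \leq \alpha n / 12$, then
  $\E [ \max (1, \lamin (\wh \Sigma_n)^{-q}) ] \leq 2 C_1^q$.
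\end{corollary}

Given the law of $X$ and $\sigma > 0$, let $\mathcal P$ be the set of laws of pairs $(X,Y)$ with $Y = \langle \beta^*, X \rangle + \eps$, where $\beta^* \in \R^d$, $\E [\eps | X] = 0$ and $\E [\eps^2 | X] \leq \sigma^2$.

\begin{corollary}
  \label{cor:risk}
  Suppose that $\Sigma = \E [X X^\top]$ exists and is invertible, that $\Sigma^{-1/2} X$ satisfies Assumption~\ref{ass:small-ball}, and that $n \geq \max (6d, 12/\alpha)$.
  Then
  \begin{equation*}
    \inf_{\wh \beta_n} \sup_{P \in \mathcal P} \E \big[ \| \Sigma^{1/2} (\wh \beta_n - \beta^*) \|^2 \big]
    = \frac{\sigma^2}{n} \, \E \big[ \tr (\wh \Sigma_n^{-1} \Sigma) \big]
    \leq 2 C_1 \frac{\sigma^2 d}{n} \, ,
  \end{equation*}
  where the infimum, over estimators based on $n$ i.i.d.\ pairs, is attained by least squares.
\end{corollary}

\subsection{Nearly square matrices}

When $n - d$ is much smaller than $n$, few observations remain once the vertex is fixed, and enumerating its $2^d$ possible sign vectors becomes too costly.
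This can be avoided by selecting the vertex with a random linear form, which then determines the signs.

\begin{proposition}
  \label{prop:square}
  Under Assumption~\ref{ass:small-ball}, let $n > d$ and $\eta = 1 - d/n$.
  Then for all $t > 0$,
  \begin{equation}
    \label{eq:square}
    \P \big( \lamin (\wh \Sigma_n) \leq t \big) \leq (C_2 t)^{\alpha (n-d) / 4} \, ,
    \qquad C_2 = \frac{2 C^2}{\eta^3} \Big( \frac{15}{\eta} \Big)^{4/\alpha} \, .
  \end{equation}
\end{proposition}

The proof is given in Section~\ref{sec:proof-square}.

\begin{remark}[Gaussian case]
  \label{rem:gaussian}
  A standard Gaussian vector satisfies Assumption~\ref{ass:small-ball} with $C = \alpha = 1$.
  Testing $\wh \Sigma_n$ on a unit vector orthogonal to $X_1, \dots, X_{d-1}$ shows that, for $t \leq 1$ and $g \sim \mathcal N (0,1)$,
  \begin{equation*}
    \P \big( \lamin (\wh \Sigma_n) \leq t \big) \geq \P (g^2 \leq t)^{n-d+1} \geq (t/5)^{(n-d+1)/2} \, .
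  \end{equation*}
  Thus the order $n - d$ of the exponent in~\eqref{eq:square} cannot be improved.
  The dependence of $C_2$ on $\eta$ is not sharp in this case, since the typical size of $\lamin (\wh \Sigma_n)$ is $\eta^2$ (see \cite{rudelson}).
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

Let $s = \sqrt{2t}$ and $p = (Cs)^\alpha$.
The right-hand side of~\eqref{eq:main} equals $4^n p^{n/3}$, so we may assume that $p < 1$.
By Assumption~\ref{ass:small-ball}, $X$ lies in any given proper linear subspace with probability zero.
By independence, any $d$ of the $X_i$ are therefore linearly independent almost surely, and we work on this event.

\subsection{From a small eigenvalue to a vertex}
\label{sec:vertex}

Suppose that $\lamin (\wh \Sigma_n) \leq t$, and pick $\theta \in S^{d-1}$ with $\sum_{i=1}^n \langle \theta, X_i \rangle^2 \leq nt$.
At most $n/2$ terms of this sum exceed $2t$, so the set $I = \{ i : |\langle \theta, X_i \rangle| \leq s \}$ has at least $n/2 \geq d + n/3$ elements.
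The set
\begin{equation}
  \label{eq:polytope}
  K = \big\{ v \in \R^d : |\langle v, X_i \rangle| \leq s \text{ for all } i \in I \big\}
\end{equation}
contains $\theta$, and is compact because the $X_i$, $i \in I$, span $\R^d$.
Let $v$ be a point of $K$ of largest norm, so that $\| v \| \geq 1$.

At least $d$ of the inequalities in~\eqref{eq:polytope} are equalities at $v$.
Otherwise, take a small $h \neq 0$ orthogonal to every $X_i$ for which equality holds: both $v + h$ and $v - h$ belong to $K$, and one of them is longer than $v$.
Choose $d$ such indices, split them into sets $J_+$ and $J_-$ according to the sign of $\langle v, X_j \rangle$, and let $L$ be the rest of $I$.
We have found disjoint sets $J_+, J_-, L \subset \{1, \dots, n\}$, with $|J_+| + |J_-| = d$ and $|L| \geq n/3$, such that the unique solution $v$ of the linear system
\begin{equation}
  \label{eq:system}
  \langle v, X_j \rangle = s \quad (j \in J_+) \, , \qquad \langle v, X_j \rangle = -s \quad (j \in J_-)
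\end{equation}
satisfies
\begin{equation}
  \label{eq:event}
  \| v \| \geq 1 \qquad \text{and} \qquad |\langle v, X_i \rangle| \leq s \ \text{ for all } i \in L \, .
\end{equation}

\subsection{Conclusion of the proof}

Now fix a deterministic triple $(J_+, J_-, L)$ of disjoint sets with these sizes, and condition on $(X_j)_{j \in J_+ \cup J_-}$.
The solution $v$ of~\eqref{eq:system} is then fixed, while the $X_i$, $i \in L$, are still independent copies of $X$.
If $\| v \| \geq 1$, Assumption~\ref{ass:small-ball} applied to $v / \| v \|$ shows that each of them satisfies $|\langle v, X_i \rangle| \leq s$ with probability at most $p$.
Hence~\eqref{eq:event} has probability at most $p^{|L|} \leq p^{n/3}$.

Each index belongs to $J_+$, to $J_-$, to $L$, or to none of them, so there are at most $4^n$ triples.
A union bound gives $\P (\lamin (\wh \Sigma_n) \leq t) \leq 4^n p^{n/3}$, which is~\eqref{eq:main}.
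\qed

\section{Remaining proofs from Section~\ref{sec:results}}

\subsection{Proof of Corollaries~\ref{cor:moments} and~\ref{cor:risk}}
\label{sec:proof-corollaries}

For $u \geq C_1^q$, Theorem~\ref{thm:main} and the inequality $\alpha n / 6 \geq 2q$ give $\P (\lamin (\wh \Sigma_n)^{-q} \geq u) \leq C_1^{2q} / u^2$.
As $C_1 > 1$, it follows that
\begin{equation*}
  \E \big[ \max (1, \lamin (\wh \Sigma_n)^{-q}) \big]
  \leq C_1^q + \int_{C_1^q}^\infty \frac{C_1^{2q}}{u^2} \, \di u = 2 C_1^q \, ,
\end{equation*}
which proves Corollary~\ref{cor:moments}.

For Corollary~\ref{cor:risk}, a linear change of variables reduces the problem to $\Sigma = I_d$.
Let $S = n \wh \Sigma_n$.
The error of least squares is $S^{-1} \sum_i \eps_i X_i$, and its expected squared norm given $X_1, \dots, X_n$ is at most $\sigma^2 \sum_i \| S^{-1} X_i \|^2 = \sigma^2 \tr (S^{-1})$.
Conversely, take independent $\mathcal N (0, \sigma^2)$ noise and the prior $\mathcal N (0, \sigma^2 \lambda^{-1} I_d)$ on $\beta^*$, with $\lambda > 0$.
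The posterior covariance is $\sigma^2 (S + \lambda I_d)^{-1}$, so the average risk of any estimator under this prior is at least $\sigma^2 \E [ \tr ((S + \lambda I_d)^{-1}) ]$.
Letting $\lambda \downarrow 0$ gives the stated identity by monotone convergence.
The inequality follows from $\tr (\wh \Sigma_n^{-1}) \leq d / \lamin (\wh \Sigma_n)$ and Corollary~\ref{cor:moments} with $q = 1$.
\qed

\subsection{Proof of Proposition~\ref{prop:square}}
\label{sec:proof-square}

Let $k = n - d = \eta n$, $s = \sqrt{2t/\eta}$ and $p = (Cs/\eta)^\alpha$.
The right-hand side of~\eqref{eq:square} equals $(15/\eta)^k p^{k/2}$, so we may assume that $p < 1$.
Let $U$ be uniform in the unit ball of $\R^d$ and independent of the sample.
Almost surely, any $d$ of the vectors $U, X_1, \dots, X_n$ are linearly independent.

\paragraph{Union bound.}
For a set $J$ of $d$ indices, write $U = \sum_{j \in J} a_j X_j$, and define $v_J$ by the equations $\langle v_J, X_j \rangle = s \sign (a_j)$, $j \in J$.
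Let $A$ be the event that there are disjoint sets $J, L$, with $|J| = d$ and $|L| \geq k/2$, such that
\begin{equation*}
  \| v_J \| \geq \eta \qquad \text{and} \qquad |\langle v_J, X_i \rangle| \leq s \ \text{ for all } i \in L \, .
\end{equation*}
For a fixed pair $(J,L)$, conditioning on $U$ and $(X_j)_{j \in J}$ shows as before that this has probability at most $p^{k/2}$.
The number of pairs is at most $\binom{n}{k} 2^k \leq (2e/\eta)^k$, whence
\begin{equation}
  \label{eq:upper-A}
  \P (A) \leq (2e/\eta)^k p^{k/2} \, .
\end{equation}

\paragraph{Choice of the vertex.}
Fix a sample with $\lamin (\wh \Sigma_n) \leq t$, and define $\theta$, $I$ and $K$ as in Section~\ref{sec:vertex}, with the present value of $s$.
Then $|I| \geq n - nt/s^2 = d + k/2$, and $K$ is again compact.
Let $v$ maximize $\langle U, \cdot \rangle$ over $K$.
Since $\pm \theta \in K$ and $\| U \| \leq 1$,
\begin{equation*}
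  \| v \| \geq \langle U, v \rangle \geq |\langle U, \theta \rangle| \, .
\end{equation*}
We use the optimality condition of linear programming \cite[Chapter~7]{schrijver}: if $v$ maximizes $\langle U, \cdot \rangle$ over a polyhedron in $\R^d$, then $U$ is a nonnegative combination of at most $d$ outer normals of constraints that are tight at $v$.
Here these normals are the vectors $\sign (\langle v, X_j \rangle) X_j$, for those $j \in I$ with $|\langle v, X_j \rangle| = s$.
By linear independence, exactly $d$ of the coefficients are positive.
Calling $J$ the set of their indices, we obtain $v = v_J$.
Thus $A$ holds, with $L = I \setminus J$, for almost every $U$ such that $|\langle U, \theta \rangle| \geq \eta$.

\paragraph{Final bound.}
The part of the unit ball where $|\langle \cdot, \theta \rangle| \geq \eta$ contains two disjoint half-balls of radius $1 - \eta$, centered at $\pm \eta \theta$.
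Its relative volume is therefore at least $(1-\eta)^d = (1 + k/d)^{-d} \geq e^{-k}$.
Integrating over the sample gives $\P (A) \geq e^{-k} \, \P (\lamin (\wh \Sigma_n) \leq t)$.
Together with~\eqref{eq:upper-A} and $2e^2 < 15$, this proves~\eqref{eq:square}.
\qed

\section{Conclusion}

The bound~\eqref{eq:original} follows from independence and from the fact that a vertex of a polytope in $\R^d$ is determined by $d$ constraints.
Isotropy plays no role.
Nor does the equality of the distributions: the proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:square} apply unchanged to independent vectors that satisfy Assumption~\ref{ass:small-ball} with the same $C$ and $\alpha$.

For nearly square matrices, we have not determined the best dependence on $1 - d/n$ that Assumption~\ref{ass:small-ball} allows.
In particular, we do not know whether $\alpha = 1$ is enough to recover the Gaussian scale of Remark~\ref{rem:gaussian}.

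\end{document}
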